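\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,xspace}
\usepackage[square]{natbib}
\setlist{noitemsep}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}\xspace}
\newcommand{\ALCOI}{\ensuremath{\mathcal{ALCOI}}\xspace}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\Con}{\mathsf{C}}
\newcommand{\Don}{\mathsf{D}}
\newcommand{\cn}[1]{\mathsf{#1}}

\title{Deciding the Existence of Optimal Hypotheses and Uniform Interpolants\\ in the Unary Negation Fragment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signature-based abduction asks for a hypothesis over a given vocabulary that explains an observation from background knowledge. A hypothesis is optimal if, given the background knowledge, every other hypothesis entails it. In a language without fixpoints, such a hypothesis need not exist. We prove that its existence is decidable, and that it can be computed when it exists, if the input and the hypotheses are sentences of the unary negation fragment of first-order logic (UNFO). Hypotheses may use the constants of the input and no others; their number of variables and their nesting depth are unbounded. It follows that the existence of uniform interpolants is decidable for UNFO, with all constants retained, and for \ALCI TBoxes. We can also decide whether an \ALC or \ALCI abduction problem has a finite complete set of explanations, with fresh individuals read existentially. No elementary bound on the running time is claimed.
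\end{abstract}

\section{Introduction}

When an observation does not follow from a knowledge base (KB), abduction looks for an assumption under which it does. In description logics (DLs), this is a way to support diagnosis and to repair missing entailments \citep{EKS06}. In \emph{signature-based} abduction, the assumption, or \emph{hypothesis}, must be formulated with a given set of \emph{abducible} names. There are usually many hypotheses, and the most informative answer is an \emph{optimal} one, which covers all the others.

Consider the KB
\[
\cn{Exposed}\sqsubseteq\cn{Ill},\qquad \exists\cn{infectedBy}.\cn{Ill}\sqsubseteq\cn{Ill},
\]
the observation $\cn{Ill}(a)$, and the abducibles $\cn{Exposed}$ and $\cn{infectedBy}$. Every chain of infections leading from $a$ to an exposed person is an explanation. By compactness, no first-order hypothesis covers them all. If the KB also contains $\exists\cn{infectedBy}.\exists\cn{infectedBy}.\top\sqsubseteq\bot$, then
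\[
(\cn{Exposed}\sqcup\exists\cn{infectedBy}.\cn{Exposed})(a)
\]
is optimal, although the recursive axiom is still present.

\citet{KDTS20} proposed a method for signature-based abduction in \ALC that uses fixpoints to describe such chains. Its output also uses inverse roles and nominals, to account for individuals that the input does not name. They point out that standard reasoners cannot process fixpoints, conjecture that fixpoint-free solutions behave like uniform interpolants, and suggest admitting inverse roles and nominals in the input. This leads to the question of the present paper: \emph{can we decide whether an optimal hypothesis exists without fixpoints?}

We answer it for the unary negation fragment (UNFO) of \citet{tCS13}. This logic contains Boolean combinations of \ALCOI KBs, conjunctive queries and frontier-one existential rules. Unnamed individuals are simply quantified variables in it, so the same language can serve for input and output.

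Optimal hypotheses are weakest sufficient conditions in the sense of \citet{Lin01}. Without background knowledge, they are negated uniform interpolants. The existence of uniform interpolants is decidable for TBoxes in \ALC \citep{LW11} and $\mathcal{EL}$ \citep{LSW12}. For richer logics, several negative results are known. Existence is undecidable in hybrid modal logics \citep{JKW26}. In the guarded, two-variable and guarded negation fragments, conservative extensions are undecidable \citep{JLMSW17}, so one cannot even recognise a uniform interpolant. UNFO lacks uniform interpolation, also when fixpoints are added, unless the number of variables is bounded in advance \citep{BtCV15}. Definability in fragments with a fixed number of variables is studied by \citet{BBV19}. For ABox abduction with fresh individuals, \citet{Koo21} studies the existence and size of arbitrary hypotheses, without requiring optimality.

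The difficulty in UNFO is that the hypotheses to be covered can grow in two ways: in depth, as above, and in the size of the cyclic patterns they mention. The two can be nested inside each other, and the second is out of reach of tree automata. We separate the problem into finding a candidate and verifying it. Structures of bounded tree-width turn out to determine the only possible candidate. Its verification must consider all structures, and we reduce it to a finite game.

Several ingredients have precedents. The elimination of types follows the model-theoretic approach of \citet{LW11}, and the gluing of structures along types goes back to \citet{CSS99}. Structures of high girth are used as by \citet{FV98} and \citet{FKL19}, and Ramsey's theorem as by \citet{BPT13}. Bounding ranks by excluding infinite chains in a regular tree is an idea of \citet{Boj02}.

Our contributions are as follows. We show that the existence of an optimal UNFO hypothesis over the constants of the input is decidable, and that one can be computed if it exists (Theorem~\ref{thm:main}). The same holds for uniform interpolants in UNFO that retain all constants. For \ALC and \ALCI, we derive that it is decidable whether finitely many KBs cover all explanations, when fresh individuals are read existentially (Corollary~\ref{cor:dl}). We also obtain decidability of uniform interpolant existence for \ALCI TBoxes (Corollary~\ref{cor:alci}).

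\section{Unary Negation Knowledge Bases}\label{sec:prelim}

A \emph{signature} is a finite set of relation symbols of positive arity. \emph{Terms} are variables and constants. UNFO formulae are given by
\[
\varphi::=R(\bar s)\mid s=s'\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\neg\varphi,
\]
where $\bar s,s,s'$ are terms and a negated formula has at most one free variable. Structures may be finite or infinite. Satisfiability is decidable, also with constants \citep{tCS13,BtCS15}. We identify a DL KB with its standard translation, which for \ALCOI is a UNFO sentence.

The \emph{incidence graph} of a family of sets, tuples or structures joins each member to its elements. The family has \emph{girth greater than $g$ over $\Don$} if, after the elements of $\Don$ are deleted, this graph has no cycle through at most $g$ elements. It is \emph{forest-like over $\Don$} if no cycle remains.

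Besides compactness, $\omega$-saturated models and Ramsey's theorem, we use the following results. MSO is monadic second-order logic.

\begin{enumerate}[label=\textbf{T\arabic*},leftmargin=*]
\item\label{t:sil} For every finite relational structure $\mathbf U$ and all $g,c$, there is a finite structure $\mathbf U'$ with a homomorphism to $\mathbf U$ such that: its facts have no repeated entries and have girth greater than $g$ over $\emptyset$; and if $\mathbf U'$ has a homomorphism to a structure with at most $c$ elements, then so has $\mathbf U$ to that structure \citep{FV98}.
\item\label{t:rabin} MSO is decidable on finitely labelled infinite binary trees. Every satisfiable sentence has a \emph{regular} model, that is, one with finitely many subtrees up to isomorphism \citep{Rab69,Rab72}.
\item\label{t:bow} Given an MSO formula $\xi(X,x)$ that is positive in the set variable $X$, it is decidable whether there is an $l$ such that, on every finite or infinite labelled tree, the iteration of $X\mapsto\{x\mid\xi(X,x)\}$ from $\emptyset$ reaches its fixpoint within $l$ steps \citep{BOW14}; see also \citet{BtCCV15}.
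\item\label{t:bl} In a game on a finite graph with an $\omega$-regular winning condition, the winner is computable and has a finite-memory winning strategy \citep{BL69}.
\end{enumerate}

\section{Signature-Based Abduction}

We adapt the definition of \citet{KDTS20} by using UNFO for the input, the solution and its competitors.

\begin{definition}
An \emph{abduction problem} $\langle\KB,\Psi,\Sigma\rangle$ consists of UNFO sentences $\KB$ and $\Psi$ and a signature $\Sigma$. Let $\Con$ be the set of constants in $\KB$ and $\Psi$. A \emph{$\Sigma$-sentence} is a UNFO sentence with relation symbols from $\Sigma$ and constants from $\Con$. Consider the conditions
\begin{enumerate}[label=\textbf{A\arabic*},leftmargin=*]
\item\label{a1} $\KB\wedge\hyp$ is satisfiable,
\item\label{a2} $\KB\wedge\hyp\models\Psi$,
\item\label{a3} $\hyp$ is a $\Sigma$-sentence,
\item\label{a4} $\KB\wedge\hyp'\models\hyp$ for every $\hyp'$ satisfying \ref{a2} and \ref{a3}.
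\end{enumerate}
We call $\hyp$ \emph{sufficient} if it satisfies \ref{a2} and \ref{a3}, \emph{weakest} if it satisfies \ref{a2}--\ref{a4}, and an \emph{optimal hypothesis} if it satisfies all four.
\end{definition}

All weakest sentences are equivalent under $\KB$, and \ref{a1} is decidable. It is therefore enough to decide whether a weakest sentence exists, and to find one.

\paragraph{Cyclic Patterns.} Let $\KB$ be $\cn A\sqsubseteq\forall r.\forall r.\forall r.\neg\cn A$, let $\Psi$ be $\cn A\sqsubseteq\bot$, and let $\Sigma=\{r\}$. The sentence
\[
\forall x\,\exists y\,\exists z\,\big(r(x,y)\wedge r(y,z)\wedge r(z,x)\big)
\]
is sufficient and consistent with $\KB$. If it fails at an element $d$, then interpreting $\cn A$ as $\{d\}$ satisfies $\KB\wedge\neg\Psi$. Hence it is optimal. Thus even for \ALC inputs, cycles have to be considered below universal quantifiers.

\paragraph{Unbounded Patterns.} Let $\KB=\top$, $\Sigma=\{r\}$, and let $\neg\Psi$ say that three unary predicates properly colour $r$. Each finite graph that is not $3$-colourable gives a sufficient existential sentence. By compactness, every sufficient sentence entails a finite disjunction of these. Graphs of large girth and chromatic number escape each such disjunction, so there is no optimal hypothesis.

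\paragraph{Uniform Interpolants.} A \emph{uniform interpolant} of a UNFO sentence $\varphi$ for $\Sigma$ is a $\Sigma$-sentence that follows from $\varphi$ and entails all $\Sigma$-sentences that follow from $\varphi$. Here $\Con$ consists of the constants of $\varphi$. Up to equivalence, the uniform interpolants are the negations of the weakest sentences for $\langle\top,\neg\varphi,\Sigma\rangle$.

\section{Computing Optimal Hypotheses}

Fix a problem $\langle\KB,\Psi,\Sigma\rangle$. The method has four steps.
\begin{enumerate}[label=\textbf{Step \arabic*},leftmargin=*]
\item Describe the models of $\KB\wedge\neg\Psi$ by a finite set of types.
\item Define sufficient sentences $\hyp_0,\hyp_1,\dots$ that together cover all sufficient sentences.
\item Use structures of bounded tree-width to select one $\hyp_j$, or to rule out all of them.
\item Decide whether the selected sentence is weakest.
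\end{enumerate}

\subsection{Step 1: Normalisation}

\paragraph{Constants.} Let $\varepsilon$ range over the $\Sigma$-sentences that specify which constants are equal. A weakest sentence for $\KB$ is also one for $\KB\wedge\varepsilon$. Conversely, weakest sentences $\hyp_\varepsilon$ for all $\KB\wedge\varepsilon$ combine into the weakest sentence $\bigvee_\varepsilon(\varepsilon\wedge\hyp_\varepsilon)$ for $\KB$. We can thus treat each $\varepsilon$ separately and assume that constants denote distinct elements.

We regard $\Con$ as a subset of every domain, and add to $\Sigma$ unary symbols $I_c$ that always denote $\{c\}$. Substructures are induced and include $\Con$. Homomorphisms fix $\Con$ and send non-constants to non-constants. A structure \emph{contains} another if it has all its elements and facts.

\paragraph{Types and Profiles.} We will need to record at which round a type is eliminated. A \emph{weighted} structure therefore also interprets finitely many unary \emph{weight symbols} by functions into $[0,1]\cap\mathbb Q$ with finite range. Ordinary atoms have value $0$ or $1$.

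An \emph{$n$-query with parameters from $E$} is an existentially quantified conjunction of at most $n$ relational or weight atoms, whose arguments are members of $E$ and at most $n$ quantified variables. Its \emph{value} is the maximum, over all assignments, of the least value of an atom. We always take $n\geq1$, count $\bot$ and $\top$ as queries with values $0$ and $1$, and identify queries up to renaming variables.

The \emph{profile} of an element $a$ maps each $n$-query $q(x)$ with parameters from $\Con\cup\{x\}$ to the value of $q(a)$. Its \emph{closed part} is the restriction to queries without $x$. All elements of a structure have the same closed part, and it determines the profiles of the constants. Without weight symbols, a profile is called an \emph{$n$-type} and identified with its set of true queries.

Let $\varphi$ be a UNFO sentence. Introduce a unary symbol $N_\chi$ for each subformula $\neg\chi$. For a formula $\chi$, let $\chi^\bullet$ result from replacing each outermost negated subformula $\neg\chi'$ by the corresponding $N_{\chi'}$-atom, or by $\exists y\,N_{\chi'}(y)$ if $\chi'$ is a sentence. The models of $\varphi$ are the reducts of the structures in which every element satisfies $\varphi^\bullet$ and all $N_\chi(x)\leftrightarrow\neg\chi^\bullet(x)$. The formulae $\varphi^\bullet$ and $\chi^\bullet$ are positive existential. After eliminating equalities by substitution and by the $I_c$, they are disjunctions of $n$-queries, for all $n$ above a computable bound. So the requirement on an element depends only on its $n$-type. We call the types meeting it \emph{admissible}, and a structure with only admissible types a \emph{normal model} of $\varphi$. Its signature is always taken to include $\Sigma$.

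Fix an $m$ that is large enough for both $\KB$ and $\KB\wedge\neg\Psi$. Let $T$ be the set of admissible $m$-types for $\KB\wedge\neg\Psi$, and $\sigma$ their signature. If $T=\emptyset$, then $\top$ is weakest, so we assume $T\neq\emptyset$.

\begin{lemma}\label{lem:glue}
Let $Y_1,Y_2$ be weighted structures whose domains intersect in $E$, and which agree on all $n$-queries with parameters from $E$. Then every $n$-query with parameters from $Y_i$ has the same value in $Y_i$ as in $Y_1\cup Y_2$.
\end{lemma}
\begin{proof}
Let $i=1$ and take an assignment of value $\theta>0$ in the union. Turn the variables mapped into $Y_1$ into parameters. Let $q'$ consist of the atoms that involve a remaining variable or have value below $\theta$ in $Y_1$. These atoms lie in $Y_2$, so the parameters of $q'$ are in $E$. As $q'$ has value at least $\theta$ in $Y_2$, it has so in $Y_1$. The remaining variables occur only in $q'$ and can therefore be reassigned within $Y_1$.
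\end{proof}

A \emph{labelled structure} assigns a profile to each element, using finitely many profiles. Its weights are read from the labels. It is \emph{realisable} if it is contained in a weighted structure in which each of its elements has its label as profile. In a realisable structure, the actual value of a query is thus at most the value given by the label.

Duplicating non-constant elements changes no profile. Hence a structure with a label-preserving homomorphism to a realisable one is realisable. Realisability of finite structures is decidable, because we may keep just one best assignment for each query and element, and round all weights down to values that occur in labels. A \emph{fragment} is a substructure with at most $n+1$ non-constant elements.

\begin{lemma}\label{lem:local}
A labelled structure $X$ is realisable if
\begin{enumerate}[label=(\alph*)]
\item all its fragments are realisable, or
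\item all its labels have the same closed part, and it is the union of a family of realisable structures of girth greater than $n+1$ over $\Con$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Any two elements lie in a fragment, so the closed parts agree. For each $z\in X$, attach a realisation $Y_z$ of the fragment on $\Con\cup\{z\}$, with all other elements fresh. The values at $x\in X$ are now at least those in its label. Conversely, an assignment for $q(x)$ uses at most $n$ further non-constant elements, each in a unique $Y_z$. Let $F$ be the fragment on $x$, these $z$, and $\Con$. The assignment lies in $F\cup\bigcup_{z\in F}Y_z$. Enlarge $F$ to a realisation with fresh elements. By Lemma~\ref{lem:glue}, attaching the $Y_z$ to it does not change the profile of $x$. So the value of the assignment is at most that in the label.

(b) Each fragment is a finite forest-like union of realisable structures. Add their realisations one at a time, so that each meets the previous ones in $\Con$ and at most one further element. By Lemma~\ref{lem:glue}, the result realises the fragment. Now apply (a).
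\end{proof}

\paragraph{Unfoldings.} The following construction is used repeatedly. We are given a set of \emph{kinds} and, for each kind $\kappa$, some \emph{patches}: structures whose elements have kinds, with a root of kind $\kappa$. Each constant has the same kind in all patches, and no other element has that kind. Start with one patch. For each element, add a fresh copy of every patch for its kind, identifying the root with that element and sharing the constants. Repeat this for the new elements. The limit is the \emph{unfolding}. It is a forest-like union of copies of patches over $\Con$.

\paragraph{Colourings.} A \emph{colouring} of a structure $S$ is a map $f\colon S\to T$ such that the $\Sigma$-reduct of $S$, labelled by $f$, is realisable in a $\sigma$-structure. Colourings pull back along $\Sigma$-homomorphisms. By Lemma~\ref{lem:local}(a), they can be checked on substructures with at most $m+1$ non-constant elements. If each element has a \emph{list} of types, a \emph{list colouring} must choose from these lists.

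\begin{lemma}\label{lem:sparse}
Let $U$ be a finite set of names, each with a list. Let $\mathcal F$ be a finite non-empty set of finite structures that include a set $\Don\supseteq\Con$ and whose elements carry names from $U$. Assume that each $d\in\Don$ has the same name throughout, carried by no other element. Suppose that no map $U\to T$ induces a list colouring on every member of $\mathcal F$. Then for each $g$, there is a finite union of name-preserving copies of members of $\mathcal F$, sharing $\Don$ and of girth greater than $g$ over $\Don$, that has no list colouring.
\end{lemma}
\begin{proof}
For each $F\in\mathcal F$ with elements outside $\Don$, enumerate these elements and let $R_F$ hold just the tuple of their names. This defines a structure $\mathbf U$ on the names not used for $\Don$. Take $\mathbf U'$ from \ref{t:sil} with $c=|T|$, and name its elements by the homomorphism to $\mathbf U$. Let $X$ have a copy of $F$ on each $R_F$-tuple of $\mathbf U'$, and one additional fresh copy of every member of $\mathcal F$. The girth is as required.

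Suppose that $f$ is a list colouring of $X$. On the domain $T$, let $R_F$ consist of the tuples that, together with $f|_\Don$, form a list colouring of $F$. Then $f$ gives a homomorphism from $\mathbf U'$ to this structure. So there is one from $\mathbf U$. Together with $f|_\Don$, it is a map of the excluded kind.
\end{proof}

\subsection{Step 2: A Complete Sequence of Hypotheses}

Let $q\in t\in T$. A \emph{witness} for $(t,q)$ is a $\sigma$-structure $P$ with a realisable labelling $f\colon P\to T$ and a root labelled $t$ at which $q$ is true. It may have at most $m+1$ non-constant elements, and at most $m$ facts besides the $I_c(c)$. There are finitely many witnesses up to isomorphism. A \emph{match} of $P$ at $a\in A$ is any map $P\to A$ that preserves $\Sigma$-facts and sends the root to $a$.

\begin{definition}\label{def:refute}
In a structure $A$, no pair $(a,t)\in A\times T$ is \emph{refuted in round $0$}. It is \emph{refuted in round $j+1$} if one of the following holds.
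\begin{itemize}
\item[\textbf{U}] For some $q\in t$, every match $h$ at $a$ of every witness $(P,f)$ for $(t,q)$ has a $z$ such that $(h(z),f(z))$ is refuted in round $j$.
\item[\textbf{E}] For some substructure $S\ni a$ with at most $j+1$ non-constant elements, every colouring $f$ of $S$ with $f(a)=t$ has a $z$ such that $(z,f(z))$ is refuted in round $j$.
\end{itemize}
\end{definition}

By induction, a pair refuted in round $j$ is refuted in all later rounds. Moreover, there is a computable UNFO formula $F^j_t(x)$ over $\Sigma$ saying that $(x,t)$ is refuted in round $j$. For \textbf{U}, it negates the existence of a match all of whose pairs are unrefuted. For \textbf{E}, we may equivalently ask for a homomorphism into $A$ from a rooted $\Sigma$-structure of the given size, since colourings of its image pull back. This is a positive existential condition on $\Sigma$-atoms, literals $\neg I_c(z)$, and the formulae of the previous round. Put
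\[
\hyp_j=\forall x\bigwedge_{t\in T}F^j_t(x).
\]

\begin{theorem}\label{thm:chain}
Each $\hyp_j$ is sufficient and entails $\hyp_{j+1}$. Every sufficient sentence entails some $\hyp_j$.
\end{theorem}
\begin{proof}
In a normal model of $\KB\wedge\neg\Psi$, no element is ever refuted together with its own type. Indeed, a satisfying assignment for $q$ yields a witness labelled by the actual types, and the actual types colour every substructure. By induction, neither \textbf{U} nor \textbf{E} applies. So $\hyp_j$ is sufficient. Monotonicity was noted above.

Let $\hyp$ be a $\Sigma$-sentence that entails no $\hyp_j$. By compactness, $\hyp$ and all $\neg\hyp_j$ hold in an $\omega$-saturated structure $A$. Let $Z$ be the set of pairs that are never refuted. By saturation and finiteness of $T$, it is non-empty. Each $(a,t)\in Z$ has two properties.
\begin{enumerate}[label=(\roman*)]
\item For each $q\in t$, some witness $(P,f)$ has a match $h$ at $a$ with all $(h(z),f(z))$ in $Z$. Indeed, one witness defeats \textbf{U} in all rounds, and saturation provides a single match.
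\item $A$ has a colouring $f$ with $f(a)=t$ and all $(z,f(z))$ in $Z$. Indeed, on each finite substructure containing $a$, one colouring defeats \textbf{E} in all rounds. Compactness of $T^A$ and Lemma~\ref{lem:local}(a) give a colouring of $A$.
\end{enumerate}
Take as kinds the pairs in $Z$ whose types have one fixed closed part occurring in $Z$. The patches for $(a,t)$ are the witnesses from (i) and the coloured $\Sigma$-reduct of $A$ from (ii). Let $B$ be the unfolding, labelled by the second components of the kinds. By Lemma~\ref{lem:local}(b), each actual type in $B$ is contained in the label. By (i), it equals the label. So $B\models\KB\wedge\neg\Psi$.

The first components define a map $\pi\colon B\to A$ preserving constants and $\Sigma$-facts. Call a $\Sigma$-homomorphism $s\colon A\to B$ with $\pi s=\mathrm{id}$ a \emph{section}. By (ii), every $b\in B$ has a section with $s(\pi(b))=b$. We claim that $\pi$ and all sections preserve the truth of UNFO formulae over $\Sigma$. This follows by simultaneous induction, in which only negation needs attention. If $\chi$ holds at $\pi(b)$, a section through $b$ shows that it holds at $b$, so $\pi$ preserves $\neg\chi$. If $\chi$ holds at $s(a)$, then $\pi$ shows that it holds at $a$, so $s$ preserves $\neg\chi$. Hence $B\models\hyp$, and $\hyp$ is not sufficient.
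\end{proof}

Consequently, a weakest sentence exists iff some $\hyp_j$ is weakest, and $\hyp_j$ is weakest iff $\KB\wedge\hyp_i\models\hyp_j$ for all $i$.

\subsection{Step 3: Selecting a Candidate}

A structure is \emph{narrow} if it is countable and has a tree decomposition in which each bag consists of $\Con$ and at most $m+2$ other elements. A number $j$ is a \emph{candidate} if every narrow model of $\KB$ that satisfies some $\hyp_i$ also satisfies $\hyp_j$. We first show that any candidate will do, provided that a weakest sentence exists at all.

A \emph{$g$-cover} of $A$ is a structure $B$ with a homomorphism $\pi\colon B\to A$ that has the following lifting property. For each $b\in B$ and each substructure $S\ni\pi(b)$ of $A$ with at most $g$ non-constant elements, there is a homomorphism $s\colon S\to B$ with $\pi s=\mathrm{id}$ and $s(\pi(b))=b$.

\begin{lemma}\label{lem:cover}
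Let $B$ be a $g$-cover of $A$, where $g\geq m+1$. Then $\pi$ is surjective and preserves $m$-types. Moreover, $B\models F^j_t(b)$ implies $A\models F^j_t(\pi(b))$, and the converse holds if $j\leq g$.
\end{lemma}
\begin{proof}
Lifting gives surjectivity. Assignments for $m$-queries can be projected and lifted, so types are preserved. For the implication, use induction on $j$. If \textbf{E} applies at $b$, project its substructure. If \textbf{U} applies at $b$, lift any match at $\pi(b)$. One of the lifted pairs is refuted in round $j-1$, and hence so is its projection. For the converse, project the matches in \textbf{U} and lift the substructure in \textbf{E}, which is possible as $j\leq g$.
\end{proof}

\begin{lemma}\label{lem:candidate}
If a weakest sentence exists, then there is a candidate, and $\hyp_j$ is weakest for every candidate $j$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:chain}, $\hyp_g$ is weakest for some $g\geq m+1$, and $g$ is a candidate. Let $j$ be any candidate and $A$ a countable normal model of $\KB$ that satisfies some $\hyp_i$. It suffices to show $A\models\hyp_j$.

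Suppose that $(a,t)$ is first refuted in round $l\leq i$, by \textbf{E} with the substructure $S$. Give each $z\in S$ the list of all $t'$ such that $(z,t')$ is not refuted in round $l-1$, and intersect the list of $a$ with $\{t\}$. Then $S$ has no list colouring. Apply Lemma~\ref{lem:sparse} with $U=S$ and $\Don=\Con\cup\{a\}$, where $\mathcal F$ consists of the substructures of $S$ that include $\Don$ and at most $m+1$ other elements. We obtain a structure $X_{a,t}$ without a list colouring, built with girth greater than $g$. Its names define a homomorphism to $S$. There are finitely many rooted structures $S$ with lists up to isomorphism, so we can choose all $X_{a,t}$ to have at most $w$ elements, for some $w$.

Take the elements of $A$ as kinds. The patches for $a$ are the $X_{a,t}$ and all substructures containing $a$ with at most $m+1$ non-constant elements. The unfolding $A'$ is an $(m+1)$-cover of $A$, and so a normal model of $\KB$. By induction on $l$, if $(\pi(b),t)$ is first refuted in round $l$, then $(b,t)$ is refuted in round $l+w$. For \textbf{U}, project the matches at $b$. For \textbf{E}, use the copy of $X_{\pi(b),t}$ at $b$. Thus $A'\models\hyp_{i+w}$. Since $\hyp_g$ is weakest, $A'\models\hyp_g$.

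Now unfold $A'$ in turn, using as patches all its substructures with at most $g$ non-constant elements. The result $A''$ is a countable $g$-cover of $A'$. By Lemma~\ref{lem:cover}, $A''\models\KB\wedge\hyp_g$.

We claim that $A''$ is narrow. Disregard the constants, which can be added to every bag at the end. By the girth condition, a substructure of $X_{a,t}$ with at most $g$ elements becomes, after deleting the root, a forest-like union of pieces with at most $m+1$ elements. So it has a decomposition with bags of size at most $m+2$. This property is preserved by forest-like unions. It therefore passes to all substructures of $A'$ with at most $g$ elements, and from these to $A''$.

As $j$ is a candidate, $A''\models\hyp_j$. Two applications of Lemma~\ref{lem:cover} give $A\models\hyp_j$.
\end{proof}

To find a candidate, we want to use \ref{t:bow}. There are two obstacles. First, \textbf{E} changes from round to round, so that Def.~\ref{def:refute} does not iterate a fixed formula. Second, we must restrict attention to models satisfying \emph{some} $\hyp_i$, a condition that is not given by an MSO sentence.

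A \emph{code} is a normal model $A$ of $\KB$ together with a decomposition witnessing that it is narrow. By repeating bags, we take its tree to be the infinite binary tree. As usual, codes are represented by an MSO-definable class of finitely labelled trees, and first-order statements about $A$ translate into MSO.

A \emph{local type} consists of a set $X$, where $\Con\subseteq X$ and $X$ lies in a bag, and a set of $m$-queries over $\sigma$ with parameters from $X$. It is \emph{possible} if these are exactly the true queries in some $\sigma$-structure that contains the $\Sigma$-reduct of $X$ and gives all elements of $X$ types in $T$. An \emph{item} is a local type or a pair $(a,t)$. A possible local type \emph{includes} its restrictions to subsets of $X$ containing $\Con$, and each pair $(a,t)$ for which it gives $a\in X$ the type $t$. Each bag carries a bounded number of items.

Let $N_0=\emptyset$, and put an item $\alpha$ into $N_{l+1}$ if one of the following holds.
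\begin{enumerate}[label=\textbf{N\arabic*},leftmargin=*]
\item\label{n1} There is a subset $X$ of a bag, containing $\Con$ and the elements of $\alpha$, such that every possible local type on $X$ that includes $\alpha$ also includes an item of $N_l$.
\item\label{n2} $\alpha=(a,t)$, and \textbf{U} holds with ``belongs to $N_l$'' in place of ``is refuted in round $j$''.
\end{enumerate}
This iterates a fixed MSO formula that is positive in $N_l$.

\begin{lemma}\label{lem:stages}
There is a computable function $\beta$ such that, in every code, a pair in $N_l$ is refuted in round $\beta(l)$, and a pair refuted in round $j$ belongs to $N_{\beta(j)}$.
\end{lemma}
\begin{proof}
For the first claim, we construct increasing numbers $w_l$ such that each $\alpha\in N_l$ has a substructure $S_\alpha$ with at most $w_l$ elements, among them those of $\alpha$, with the following property. Let $Y$ be a $\sigma$-structure that contains the $\Sigma$-reduct of $S_\alpha$, gives its elements types in $T$, and agrees with $\alpha$. Then some $z\in S_\alpha$, paired with its type in $Y$, is refuted in $A$ in round $w_l$. By \textbf{E}, this implies that all pairs in $N_l$ are refuted in round $w_l+1$.

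If $\alpha\in N_{l+1}$ by \ref{n1}, let $S_\alpha$ consist of $X$ and all $S_{\alpha'}$ for the items $\alpha'\in N_l$ with elements in $X$. Any $Y$ as above determines a possible local type on $X$ that includes $\alpha$. It thus agrees with one of these $\alpha'$, and the property is inherited. If $\alpha=(a,t)\in N_{l+1}$ by \ref{n2}, it is refuted in round $w_l+2$, and $S_\alpha=\Con\cup\{a\}$ suffices. In both cases a suitable $w_{l+1}$ is computable from $w_l$.

For the second claim, suppose that all pairs refuted in round $j$ are in $N_l$. A pair refuted by \textbf{U} in round $j+1$ is then in $N_{l+1}$. Let $(a,t)$ be refuted by \textbf{E} with $S$, put $k=j+1+|\Con|$, and assume $(a,t)\notin N_{l+k}$. Intersect the bags with $S$ and remove redundant nodes. This gives a decomposition of $S$ with at most $k$ nodes, which we root at a bag containing $a$.

By \ref{n1}, the root bag has a possible local type that includes $(a,t)$ and no item of $N_{l+k-1}$. Its restriction to the intersection with a child bag extends, again by \ref{n1}, to a possible local type on the child with no item of $N_{l+k-2}$. Continuing in this way, we obtain compatible possible local types on all bags, with no item of $N_l$. By Lemma~\ref{lem:glue}, their realisations can be glued together. This yields a colouring of $S$ that gives $a$ the type $t$ and uses no pair refuted in round $j$, a contradiction.
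\end{proof}

\begin{lemma}\label{lem:find}
It is decidable whether there is a candidate, and if so, one can be computed.
\end{lemma}
\begin{proof}
Call a code \emph{$l$-closed} if $N_l$ contains all items, and \emph{closed} if it is $l$-closed for some $l$. If $N_l$ contains all pairs, the code is $(l+1)$-closed by \ref{n1}. By Lemma~\ref{lem:stages}, it suffices to decide whether there is an $l$ such that all closed codes are $l$-closed, and to compute one.

\emph{A local description of closed codes.} Introduce a weight symbol $W_t$ for each $t\in T$. For a witness $(P,f)$, let $q_P(x)$ be the query with a variable for each element of $P$, the root being $x$, whose atoms are the $\Sigma$-facts of $P$ and all $W_{f(z)}(z)$. Choose $n$ so that these are $n$-queries. The \emph{entries} of a node are its items and the $n$-queries over $\Sigma$ and the $W_t$ with parameters from its bag. A \emph{ranking} is a map $\rho$ from the entries of a code to $[0,1]\cap\mathbb Q$, with finite range, such that:
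\begin{enumerate}[label=\textbf{R\arabic*},leftmargin=*]
\item\label{r1} For each node, some weighted structure contains the $\Sigma$-reduct of its bag and gives each of its query entries $q$ the value $\rho(q)$. Also, $\rho(W_t(a))=\rho(a,t)$ for all pairs.
\item\label{r2} For each item $\alpha$, either \ref{n1} holds with $\{\alpha'\mid\rho(\alpha')<\rho(\alpha)\}$ in place of $N_l$, or $\alpha=(a,t)$ and there is a $q\in t$ with $\rho(q_P(a))<\rho(\alpha)$ for all witnesses $P$ for $(t,q)$.
\end{enumerate}
An $l$-closed code has a ranking: give each item its first stage divided by $l$, use these numbers as weights, and give each query its actual value. Conversely, let $\rho$ be a ranking. Glue the structures from \ref{r1} along any finite subtree. By Lemma~\ref{lem:glue}, each query entry $q$ keeps the value $\rho(q)$. Every assignment in $A$ lies in finitely many bags, so the actual value of $q_P(a)$ is at most $\rho(q_P(a))$. By \ref{r2} and induction, an item with the $l$-th smallest value is in $N_l$. So the code is closed.

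\emph{An MSO approximation.} Conditions \ref{r1} and \ref{r2} depend only on the total preorders that $\rho$ induces on the entries of single nodes. Which preorders meet \ref{r1} is decidable, in the same way as realisability. An \emph{annotation} is a choice of a total preorder at each node meeting both conditions. Write $e\prec e'$ if a sequence of comparisons within nodes leads upwards from $e$ to $e'$, at least one of them strictly. An annotation is \emph{good} if $\prec$ is irreflexive and has no infinite chain, that is, no infinite set of pairwise comparable entries. This is expressible in MSO. Let $\mathcal N$ be the class of codes with a good annotation. It contains all closed codes.

Suppose that a code with a good annotation is a regular tree. We claim that its chains have bounded size. Represent chains by marking nodes with entries, and let $r$ be the quantifier rank of the MSO statement that a marking is a chain. For a sufficiently large finite chain, there are a node $u$ and a descendant $v$ such that their unmarked subtrees are isomorphic, their marked subtrees agree on MSO sentences of rank $r$, and some mark lies in the subtree of $u$ but not in that of $v$. To find them, always descend to a child with the most marks in its subtree; the number of marks drops arbitrarily often along this path if the chain is large enough. Repeating the part between $u$ and $v$ leaves the unmarked tree unchanged, and the marking remains a chain. Repeating it infinitely often gives an infinite marking, each finite part of which lies in one of these chains. This contradicts goodness.

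Now let $\rho(e)$ be the largest size of a chain strictly below $e$, scaled so that $\rho(\top)=1$. This map induces the given preorder at each node, so it is a ranking. Hence the code is closed.

\emph{The decision.} By \ref{t:rabin}, applied to annotated codes, every MSO property that holds in some member of $\mathcal N$ holds in some closed code. Thus the least fixpoint of \ref{n1} and \ref{n2} contains all items throughout $\mathcal N$. Likewise, all closed codes are $l$-closed iff all members of $\mathcal N$ are. Our question is therefore whether the iteration is bounded over $\mathcal N$. This is an instance of \ref{t:bow}: represent the items of each node by additional leaves, and conjoin the sentence defining $\mathcal N$ to the iterated formula. If the answer is positive, we find $l$ by testing $l=0,1,\dots$ with \ref{t:rabin}.
\end{proof}

\subsection{Step 4: Verifying the Candidate}

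The sentence $\hyp_j$ fails to be weakest iff $\varphi=\KB\wedge\neg\hyp_j$ is consistent with some $\hyp_i$. We decide this for an arbitrary UNFO sentence $\varphi$ with constants from $\Con$. Here narrow structures do not suffice, as the $3$-colouring example suggests.

We use profiles over the signature of the normal models of $\varphi$ and the weight symbols $W_t$. Choose $n\geq m$ large enough for $\varphi$ and for the queries $q_P$ above. A \emph{$t$-colouring at $a$} is a colouring $f$ with $f(a)=t$ and $W_{f(z)}(z)\geq W_t(a)$ for all $z$. A \emph{certificate} is a weighted normal model of $\varphi$ for which there is a $w$ such that every pair $(a,t)$ satisfies one of the following.
\begin{itemize}
\item[\textbf{U$'$}] For some $q\in t$, the value of $q_P(a)$ is below $W_t(a)$ for all witnesses $P$ for $(t,q)$.
\item[\textbf{E$'$}] Some substructure containing $a$, with at most $w$ elements, has no $t$-colouring at $a$.
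\end{itemize}
A model of $\varphi\wedge\hyp_i$ gives a certificate: let $W_t(a)$ be the first round in which $(a,t)$ is refuted, divided by $i$. Conversely, in a certificate, a pair with the $l$-th smallest weight is refuted in round $w+l$, by induction on $l$. So we must decide whether a certificate exists.

\paragraph{Order Types.} The \emph{order type} of a profile is the total preorder it induces on the queries. There are finitely many. A \emph{rescaling} applies an increasing bijection of $[0,1]\cap\mathbb Q$ to all values. It preserves order types, realisability and $t$-colourings. A \emph{position} is the order type of a profile whose weight-free queries of value $1$ form an admissible type for $\varphi$. Whether \textbf{U$'$} holds at $(a,t)$ depends only on $t$ and the position of $a$.

To describe an element as seen from another element $o$, we treat $o$ as a constant. Put $\Don=\Con\cup\{o\}$, and add the symbol $I_o$ if $o\notin\Con$. A \emph{link} is a choice of $o$, either in $\Con$ or new, together with a profile $r$ over $\Don$. Its \emph{source} is the profile $q(x)\mapsto r(q(o))$ over $\Con$, and its \emph{target} is the restriction of $r$ to the original queries. In a realisable structure labelled by links, all labels have the same source, which determines their closed part and the labels of $\Don$. Replacing the links by their targets preserves realisability.

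Let $J$ be a set of order types of links with the same $o$, whose source is the position $Q$ and whose targets are positions. A \emph{$J$-fragment} is a realisable structure with at most $n+1$ elements outside $\Don$, labelled by links with order types in $J$. We say that $J$ \emph{supports} $Q$ if the following hold.
\begin{enumerate}[label=\textbf{S\arabic*},leftmargin=*]
\item\label{s1} For each weight-free query $q$ of value $1$ in $Q$, some $J$-fragment satisfies $q(o)$.
\item\label{s2} For each $t$ for which \textbf{U$'$} fails in $Q$, no map $J\to T$ induces a $t$-colouring at $o$ on every $J$-fragment.
\end{enumerate}
This is decidable, as there are finitely many $J$-fragments up to isomorphism and rescaling. Although \ref{s2} only excludes colourings that depend on order types, it is enough to exclude all colourings.

\begin{lemma}\label{lem:ramsey}
Let $J$ support $Q$, let $p$ have order type $Q$, and let \textbf{U$'$} fail for $t$ in $Q$. Then some finite realisable structure, labelled by links with source $p$ and order types in $J$, has no $t$-colouring at $o$.
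\end{lemma}
\begin{proof}
Let $d$ be the number of queries in a link. By Ramsey's theorem, choose $R$ such that every colouring of the $d$-subsets of $\{1,\dots,R\}$ with $|T|^{|J|}$ colours has a homogeneous set of size $(n+2+|\Don|)d$. Between any two consecutive values of $p$, choose $R$ points and give them the \emph{indices} $1,\dots,R$ in increasing order. Let $U$ be the set of links with source $p$ and order type in $J$ that use only these points and values of $p$. Let $\mathcal F$ be the set of $J$-fragments with labels in $U$, up to isomorphism. It is non-empty by \ref{s1} and rescaling. Being a $t$-colouring at $o$ amounts to respecting lists determined by the labels.

Suppose that $\gamma\colon U\to T$ induces a $t$-colouring on every member of $\mathcal F$. For $\tau\in J$ and a $d$-set $I$ of indices, let $r(\tau,I)\in U$ be the link of order type $\tau$ whose $l$-th smallest value outside the range of $p$ has the $l$-th smallest index in $I$. Colour $I$ by the map $\tau\mapsto\gamma(r(\tau,I))$. Let $I^*$ be a homogeneous set of the above size, and $\gamma^*\colon J\to T$ its colour.

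The labels of a $J$-fragment have at most $(n+1+|\Don|)d$ values. Rescale it so that its source is $p$, and its $l$-th smallest value outside the range of $p$ has the $l$-th smallest index in $I^*$. Each label is now some $r(\tau,I)$ with $I\subseteq I^*$, where $I$ is padded with unused larger indices. So $\gamma^*$ and $\gamma$ induce the same map on it. Thus $\gamma^*$ contradicts \ref{s2}.

Lemma~\ref{lem:sparse} with $g=n+1$ now gives a structure without a $t$-colouring at $o$. It is realisable by Lemma~\ref{lem:local}(b), applied with the constants $\Don$.
\end{proof}

This construction introduces new weights, and the new elements need such structures in their turn. The following game ensures that finitely many weights suffice overall.

\paragraph{The Game.} Builder chooses an initial position. At a position $Q$, he chooses a set $J$ supporting $Q$, and loses if there is none. Spoiler chooses $\tau\in J$, and the play continues at the target of $\tau$.

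An \emph{interval} of a position is a pair $(u,v)$ of queries with $u<v$. An interval $(u',v')$ of the target of $\tau$ is \emph{nested} in an interval $(u,v)$ of its source if $u(o)\leq u'(x)$ and $v'(x)\leq v(o)$ in $\tau$. It is \emph{strictly} nested if one of these inequalities is strict. A \emph{thread} chooses an interval in each position from some point of the play on, each nested in the preceding one. Builder wins an infinite play if every thread has only finitely many strict steps. A B\"uchi automaton can guess a violating thread, so this condition is $\omega$-regular.

\begin{lemma}\label{lem:game}
A certificate exists iff Builder wins.
\end{lemma}
\begin{proof}
Given a certificate $A$, Builder keeps track of an element $a$ with the current position. He takes $o=a$ and plays the set $J$ of order types of the links of all elements of $A$. Fragments of $A$ over $\Don$ are $J$-fragments, which gives \ref{s1}. A map violating \ref{s2} would give a $t$-colouring of $A$ at $a$ by Lemma~\ref{lem:local}(a), contrary to \textbf{E$'$}. When Spoiler chooses $\tau$, Builder moves to an element whose link has order type $\tau$. A thread then describes nested intervals in the finite set of values of $A$, so Builder wins.

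Conversely, take a finite-memory winning strategy by \ref{t:bl}. It has finitely many reachable states $s$, each with a position $Q_s$, a move $J_s$, and successors $s\tau$ for $\tau\in J_s$. Nesting defines a finite graph on the triples $(s,u,v)$, where $(u,v)$ is an interval of $Q_s$. No cycle has a strict edge, as Spoiler could follow it forever. Hence the largest number $e(s,u,v)$ of strict edges on a path from $(s,u,v)$ is finite.

For each $s$, fix finitely many \emph{templates}: one $J_s$-fragment for each query in \ref{s1}, and one structure from Lemma~\ref{lem:ramsey} for each $t$ in \ref{s2}. Let $M\geq2$ bound the number of values in the labels of a template. Call a profile $p$ \emph{spread for $s$} if it has order type $Q_s$, its values are multiples of $1/N$, and
\[
p(v)-p(u)\geq M^{e(s,u,v)+1}/N\qquad\text{for all intervals }(u,v).
\]
Here the integer $N$ is chosen so large that the initial state has a spread profile $p_0$.

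\textsc{Claim.} If $p$ is spread for $s$, each template for $s$ can be rescaled so that its source is $p$ and the target of each label of order type $\tau$ is spread for $s\tau$.

Let $V$ be the set of values in the template. Draw an arc from $y$ to $y'$ whenever $y<y'$ in $V$. Its length is the maximum of $1$ and all $M^{e(s\tau,u',v')+1}$ such that the target of a label of order type $\tau$ has the values $y,y'$ at $u',v'$.

Consider a path between the source values at $u$ and $v$, where $u<v$, and write $e=e(s,u,v)$. Each interval contributing to an arc of this path is nested in $(u,v)$. If the path has one arc, its length is therefore at most $M^{e+1}$. Otherwise it has fewer than $M$ arcs, all contributing intervals are strictly nested, and each arc has length at most $M^e$. In both cases the path has length at most $M^{e+1}\leq N(p(v)-p(u))$.

Send $y\in V$ to the maximum of $p(u)+\ell/N$, taken over all queries $u$ and all paths, of length $\ell\geq0$, from the source value at $u$ to $y$. Such a path exists for $u=\bot$. By the preceding bound, this map sends the source to $p$. In particular, it fixes $0$ and $1$. Its values are multiples of $1/N$, and it increases along each arc by at least the length of that arc divided by $N$. It therefore extends to a rescaling as required. This proves the claim.

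Take as kinds the profiles that are spread for some state and have the closed part of $p_0$. There are finitely many. For each kind $p$, choose such a state, and take as patches its rescaled templates, labelled by their targets and rooted at $o$. All their labels are kinds. Let $A$ be the unfolding from a patch for $p_0$, with weights read from the labels. By Lemma~\ref{lem:local}(b), no query exceeds the value given in a label. By \ref{s1}, the weight-free queries have exactly these values, so $A$ is a normal model of $\varphi$. If the label of $a$ satisfies \textbf{U$'$} for $t$, then so does $a$. Otherwise a patch at $a$ witnesses \textbf{E$'$}, and the patches have bounded size. Hence $A$ is a certificate.
\end{proof}

Putting the four steps together gives the main result.

\begin{theorem}\label{thm:main}
It is decidable whether a UNFO abduction problem has an optimal hypothesis in UNFO over the constants of the input. It is decidable whether a UNFO sentence has a uniform interpolant in UNFO for a given signature, with all its constants retained. In both cases, a solution can be computed if one exists.
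\end{theorem}
\begin{proof}
Both statements reduce to finding a weakest sentence. By Lemma~\ref{lem:find}, decide whether there is a candidate. If there is none, no weakest sentence exists by Lemma~\ref{lem:candidate}. Otherwise compute a candidate $j$. By the same lemma, a weakest sentence exists iff $\hyp_j$ is weakest. By Theorem~\ref{thm:chain} and Lemma~\ref{lem:game}, this holds iff Builder loses the game for $\KB\wedge\neg\hyp_j$, which is decidable by \ref{t:bl}.
\end{proof}

\section{Finite Spaces of Explanations}

Theorem~\ref{thm:main} lets all UNFO sentences compete. It also applies when, as in \citet{KDTS20}, only DL KBs need to be covered.

Let $\mathcal L$ be \ALC or \ALCI, and let $\KB$ and $\Psi$ be $\mathcal L$-KBs, that is, finite sets of concept inclusions (CIs) and assertions. An \emph{explanation} is an $\mathcal L$-KB $\hyp$ over $\Sigma$, with arbitrary individual names, such that $\KB\cup\hyp\models\Psi$. Let $\exists\hyp$ be the UNFO sentence that existentially quantifies the individuals not occurring in $\KB$ or $\Psi$. A finite set $\mathcal S$ of explanations is \emph{complete} if every explanation $\hyp'$ satisfies
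\[
\KB\wedge\exists\hyp'\models\bigvee_{\hyp\in\mathcal S}\exists\hyp.
\]

\begin{corollary}\label{cor:dl}
For \ALC and \ALCI, it is decidable whether a finite complete set of explanations exists. If so, one can be computed.
\end{corollary}
\begin{proof}
None of the sentences involved uses equality, so we may add to $\KB$ that the input individuals are distinct. Replace each $r(a,b)\in\Psi$ by $(\exists r.\cn B)(a)$ and add $\cn B(b)$ to $\KB$, for a fresh $\cn B\notin\Sigma$. Neither change affects explanations or completeness.

Write concepts with $\neg$, $\sqcap$ and $\exists$. A \emph{Hintikka set} is a set of subconcepts of $\KB$ and $\Psi$ and concept names from $\Sigma$ that respects the Boolean connectives and the CIs of $\KB$. Write $t\to_Rt'$ if $E\in t'$ implies $\exists R.E\in t$ for all subconcepts $\exists R.E$, and $E\in t$ implies $\exists R^-.E\in t'$ for all subconcepts $\exists R^-.E$. An $\mathcal L$-role is \emph{abducible} if its name is in $\Sigma$. Using fresh unary symbols $Z_t$ and $M_t$ for each Hintikka set $t$, let the UNFO sentence $\varphi^\circ$ state the following.
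\begin{enumerate}[label=\textbf{D\arabic*},leftmargin=*]
\item\label{d1} Elements of $Z_t$ agree with $t$ on the concept names in $\Sigma$.
\item\label{d2} For abducible $R$, each $R$-successor of an element of $Z_t$ is in some $Z_{t'}$ with $t\to_Rt'$.
\item\label{d3} If $d\in Z_t$ and $\exists R.E\in t$, there is an $e\in Z_{t'}$ with $t\to_Rt'$ and $E\in t'$. If $R$ is abducible, $e$ is an $R$-successor of $d$.
\item\label{d4} Each $d$ is in $M_t$ for exactly one $t$, written $t_d$, and $d\in Z_{t_d}$. If $r(d,e)$ is a $\Sigma$-fact or an assertion of $\KB$, then $t_d\to_rt_e$. If $E(a)\in\KB$, then $E\in t_a$.
\item\label{d5} Some $E(a)\in\Psi$ has $E\notin t_a$, or some $E\sqsubseteq E'\in\Psi$ has $E\in t$ and $E'\notin t$ for a non-empty $Z_t$.
\end{enumerate}

First, $\KB\wedge\exists\hyp\wedge\varphi^\circ$ is unsatisfiable for every explanation $\hyp$. Given a model, build an interpretation on the pairs $(d,t)$ with $d\in Z_t$. Read concept names from $t$. Let $r$ connect $(d,t)$ to $(e,t')$ if $t\to_rt'$ and, in case $r\in\Sigma$, also $r(d,e)$. An individual denoting $d$ now denotes $(d,t_d)$. By induction and \ref{d3}, $(d,t)$ has the Hintikka set $t$. By \ref{d1} and \ref{d2}, projection is an $\mathcal L$-bisimulation for $\Sigma$. Together with \ref{d4} and \ref{d5}, we obtain a model of $\KB\cup\hyp$ that falsifies $\Psi$, a contradiction.

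Second, every $\omega$-saturated model $A$ of $\KB$ that falsifies $\exists\hyp$ for all explanations $\hyp$ expands to a model of $\varphi^\circ$. Give each unnamed element a name, and let $\Gamma$ be the set of $\mathcal L$-axioms over $\Sigma$ true in $A$. No finite part of $\Gamma$ is an explanation, so $\Gamma\cup\{\KB,\neg\Psi\}$ has an $\omega$-saturated model $B$. By saturation, satisfying the same $\mathcal L$-concepts over $\Sigma$ is a bisimulation between $A$ and $B$. Every element of $B$ has a partner in $A$, because $A$ is saturated and $B$ satisfies the CIs of $\Gamma$. Put $d\in Z_t$ if $d$ has a partner with Hintikka set $t$, and let $t_d$ be the Hintikka set of the name of $d$ in $B$. Then \ref{d1}--\ref{d5} hold.

Now consider the UNFO problem $\langle\KB,\neg\varphi^\circ,\Sigma\rangle$. By the first property, finite disjunctions of sentences $\exists\hyp$ are sufficient. By the second and compactness, every sufficient sentence entails one of these disjunctions under $\KB$. So a weakest sentence exists iff a finite complete set does. If the method of Theorem~\ref{thm:main} returns a weakest sentence, enumerate finite sets of explanations until it entails their disjunction under $\KB$.
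\end{proof}

Since entailment in UNFO is decidable, members that are inconsistent with $\KB$ or covered by the others can then be removed one at a time.

A uniform interpolant of an \ALCI TBox $\mathcal T$ for $\Sigma$ is a finite \ALCI TBox over $\Sigma$ that is equivalent to the set $\Gamma$ of all \ALCI CIs over $\Sigma$ entailed by $\mathcal T$.

\begin{corollary}\label{cor:alci}
It is decidable whether an \ALCI TBox has a uniform interpolant for a given signature.
\end{corollary}
\begin{proof}
Use only the Hintikka sets realised in models of $\mathcal T$. Let $\varphi^\circ$ state \ref{d1}, \ref{d2}, the case of abducible roles in \ref{d3}, and that every element is in some $Z_t$.

Given a model of $\varphi^\circ$, form the interpretation on pairs as above. Add a disjoint model of $\mathcal T$ that realises all these Hintikka sets, and let non-abducible roles connect all compatible elements. This is a model of $\mathcal T$ in which each original element has a $\Sigma$-bisimilar partner. Hence $\varphi^\circ\models\Gamma$.

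Conversely, let $A$ be an $\omega$-saturated model of $\Gamma$. By compactness, the $\Sigma$-concepts true at any one element are jointly satisfiable in a model of $\mathcal T$. Take an $\omega$-saturated elementary extension of the disjoint union of these models, and define the $Z_t$ by partners as above. This expands $A$ to a model of $\varphi^\circ$.

Thus $\Gamma$ and $\varphi^\circ$ entail the same $\Sigma$-sentences. By compactness, $\Gamma$ is equivalent to a finite subset iff $\varphi^\circ$ has a uniform interpolant in UNFO. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We showed that one can decide whether a signature-based abduction problem in UNFO has an optimal hypothesis in UNFO over the constants of the input, and compute it if so. The hypotheses to be covered may have any width and depth. Nevertheless, models of one fixed tree-width identify the only possible solution up to equivalence under the background knowledge, and a finite game checks it. The result carries over to uniform interpolation and to finite complete sets of explanations in \ALC and \ALCI.

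The procedure uses general decision methods for MSO, and we have not proved an elementary bound on its running time or output size. In particular, we do not settle the size conjecture of \citet{KDTS20}. We also leave open whether decidability survives when the input contains fixpoints, or when some of its constants must not occur in the hypothesis.

\end{document}
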